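# Vertex-Disjoint Packing of Two Steiner Trees: A Short Proof that Crosses Define Facets

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider the convex hull of the incidence vectors of the connected vertex-sets of a graph whose complements are also connected. Uchoa and Poggi de Aragão studied this polyhedron as a model for packing two Steiner trees, and proved that every 2-cross inequality defines a facet when the graph is biconnected. This note gives a short, self-contained proof, which replaces their structural case analysis by the choice of a minimal set. The same proof shows that on a biconnected graph every $p$-cross defines a facet, for all $p\ge 2$. Their sufficient condition for $p$-separator facets on biconnected graphs is also recovered.*

**Keywords:** Steiner trees, Connected partitions, Facets, Biconnected graphs.

## 1 Introduction

In the Vertex-Disjoint Packing of Two Steiner Trees problem (2VPST), one is given a connected graph $G=(V,E)$ and two disjoint sets of terminals. The task is to enclose them in two disjoint vertex-sets, each inducing a connected subgraph. Uchoa and Poggi de Aragão [6] associated a polyhedron $P(G)$ with this problem and introduced the *$p$-cross* inequalities, on which their branch-and-cut relies.

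Their principal facet result [6, Theorem 7] states that if $G$ is biconnected, every 2-cross defines a facet of $P(G)$. Its proof takes two internally disjoint paths between two vertices of the cross and classifies the components left when one path is deleted. It then builds chains of feasible solutions in three separate cases. For $p\ge3$, the report states without proof that facets are obtained under mild conditions, which it does not specify.

This note proves the result for all $p\ge2$ at once, assuming only that $G$ is biconnected (Theorem 2). Given a vertex $v$ outside the cross, take a minimal feasible set that contains $v$ and meets the cross. This set meets the cross exactly once, and it stays feasible when $v$ is deleted. These two sets, or their complements, give two points of the face that differ only at $v$. A short computation handles the vertices of the cross. The same minimal sets yield the other main facet result for $P(G)$, [6, Theorem 4], given here as Theorem 3. No result of [6] is assumed.

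The closest earlier work is [6] itself, which is the source of the definitions and of the idea of comparing nested solutions. Lemma 1 below is the inductive step of [6, Lemma 1], and is given a one-paragraph proof. Such vertex-removal facts also appear in Akitaya et al. [1], and are close to the $st$-numberings of Lempel, Even and Cederbaum [3]. What is added here is Lemma 2 and its use together with complementation. Related polyhedra were studied by Wang et al. [7] (one connected set), Moura et al. [4] (disjoint connected sets that need not cover $V$) and Chimani et al. [2] (connected bipartitions, in edge variables).

All numbering and comparisons refer to the report [6]. The text of its journal version [5] was not available to me, and I know of no other proof of the 2-cross theorem.

## 2 Formulation

Graphs are finite, and the empty graph counts as connected. Write $T-u$ for $T\setminus\{u\}$, and $\chi^T\in\mathbb R^V$ for the incidence vector of $T\subseteq V$. The graph $G$ is *biconnected* if it is connected, has at least three vertices, and $G[V-u]$ is connected for every $u\in V$.

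**Definition 1** *A set $T\subseteq V$ is a* double v-tree *if both $G[T]$ and $G[V\setminus T]$ are connected. The polyhedron $P(G)$ is the convex hull of the incidence vectors of the double v-trees.*

The sets $\emptyset$ and $V$ are double v-trees, and so is the complement of any double v-tree. If $G$ is biconnected, every singleton is a double v-tree.

Let $c^tx\le1$ be valid for $P(G)$. Call a double v-tree $T$ *tight* if $c^t\chi^T=1$, and let $L$ be the linear span of the incidence vectors of the tight double v-trees. **To prove that the inequality defines a facet, it suffices to show that $\chi^{\{v\}}\in L$ for every $v\in V$.** Indeed, the face then contains $|V|$ linearly independent points, so it has dimension $|V|-1$. The point $\chi^\emptyset\in P(G)$ lies outside its hyperplane, so $P(G)$ has dimension $|V|$.

## 3 Polyhedral Investigations

### 3.1 Minimal Double v-trees

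**Definition 2** *A vertex $u$ of a double v-tree $T$ is* removable *if $T-u$ is a double v-tree.*

The first lemma is proved in the appendix.

**Lemma 1** *Let $G$ be biconnected, let $T$ be a double v-tree with $|T|\ge2$, and let $t\in T$. Then $T$ has a removable vertex other than $t$.*

**Lemma 2** *Let $G$ be biconnected, $Z\subseteq V$ and $v\in V\setminus Z$. Let $T$ be inclusion-minimal among the double v-trees that contain $v$ and meet $Z$. Then $|T\cap Z|=1$ and $T-v$ is a double v-tree.*

**Proof:** By minimality, a removable vertex of $T$ is either $v$ or the only vertex of $T\cap Z$. Since $|T|\ge2$, Lemma 1 with $t=v$ gives a removable vertex $z\ne v$. Hence $T\cap Z=\{z\}$. Lemma 1 with $t=z$ gives a removable vertex other than $z$, which must be $v$. ■

### 3.2 The $p$-cross Facets of $P$

**Definition 3** *Let $S=\{s_1,\dots,s_p\}$ and $R=\{r_1,\dots,r_p\}$ be disjoint sets of $p\ge2$ vertices each. The inequality*

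$$\sum_{i\in S}x_i-\sum_{i\in R}x_i\le1 \tag{1}$$

*is a* $p$-cross *if, whenever $1\le a\le b<c\le d\le p$, every path from $s_a$ to $s_c$ shares a vertex with every path from $r_b$ to $r_d$.*

**Theorem 1** ([6, Theorem 6]) *Every $p$-cross is valid for $P(G)$.*

**Proof:** Suppose $x=\chi^T$ violates (1), where $T$ is a double v-tree. Then $x_{s_i}-x_{r_i}=x_{s_j}-x_{r_j}=1$ for some $i<j$. So $G[T]$ contains a path from $s_i$ to $s_j$, and $G[V\setminus T]$ contains a path from $r_i$ to $r_j$. These paths are disjoint, contradicting Definition 3 with $a=b=i$ and $c=d=j$. ■

The main theorem needs nothing from Definition 3 beyond validity.

**Theorem 2** *Let $G$ be biconnected, and let $S$ and $R$ be disjoint vertex-sets with $|S|=|R|=p\ge2$. If (1) is valid for $P(G)$, it defines a facet of $P(G)$. In particular, every $p$-cross of a biconnected graph defines a facet.*

**Proof:** Put $Z=S\cup R$. Since $|S|=|R|$, complementing a set changes the sign of the left-hand side of (1). Therefore:

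$(*)$ If $T$ is a double v-tree with $T\cap Z=\{z\}$, then $T$ is tight when $z\in S$, and $V\setminus T$ is tight when $z\in R$.

Let $v\in V\setminus Z$. The double v-tree $V$ contains $v$ and meets $Z$, so there is a minimal such double v-tree $T$. By Lemma 2, $T$ and $T-v$ are double v-trees meeting $Z$ in the same single vertex. By $(*)$, either both are tight or both their complements are tight. Taking the difference gives $\chi^{\{v\}}\in L$.

Now apply $(*)$ to singletons. For $s\in S$ it gives $\chi^{\{s\}}\in L$, so $L$ contains all unit vectors indexed outside $R$. For $r\in R$ it gives $\chi^{V-r}\in L$, and subtracting those unit vectors leaves $\chi^{R-r}\in L$. Summing over $r\in R$ gives $(p-1)\chi^R\in L$, so $\chi^R\in L$. Hence $\chi^{\{r\}}=\chi^R-\chi^{R-r}\in L$ for every $r\in R$. ■

For example, take the $3\times3$ grid with rows $(1,2,3)$, $(4,5,6)$, $(7,8,9)$, and the 2-cross $x_1+x_9-x_3-x_7\le1$. For $v=5$, one minimal set is $\{1,2,5\}$, and both $\{1,2,5\}$ and $\{1,2\}$ are tight. For $v=6$, one minimal set is $\{3,6\}$, and the complements of $\{3,6\}$ and $\{3\}$ are tight.

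### 3.3 The $p$-separator Facets of $P$

**Definition 4** *Let $S=\{s_1,\dots,s_p\}$, $p\ge 2$, and let $R\subseteq V\setminus S$ be such that the vertices of $S$ lie in distinct components of $G[V\setminus R]$. Let $A_j$ be the vertex-set of the component containing $s_j$. For $i\in R$, let $S_i^R$ consist of those $s_j$ for which $i$ has a neighbor in $A_j$.*

When no proper subset of $R$ separates $S$ in this way, inequality (2) below is a *$p$-separator* in the terminology of [6]. That minimality is not needed in the proof.

**Theorem 3** ([6, Theorem 4]) *Let $G$ be biconnected. In the setting of Definition 4, assume that $A_1,\dots,A_p$ cover $V\setminus R$ and are double v-trees. Assume also that each $i\in R$ has a double v-tree $U_i\supseteq S_i^R$ with $U_i\cap R=\{i\}$. If*

$$\sum_{i\in S}x_i-\sum_{i\in R}\bigl(|S_i^R|-1\bigr)x_i\le1 \tag{2}$$

*is valid for $P(G)$, it defines a facet of $P(G)$.*

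**Proof:** Each $\{s_j\}$ is tight. For $v\in A_j-s_j$, choose a minimal double v-tree $T$ with $\{v,s_j\}\subseteq T\subseteq A_j$. By Lemma 2 with $Z=\{s_j\}$, the set $T-v$ is a double v-tree. Both $T$ and $T-v$ meet $S\cup R$ only in $s_j$, so both are tight. Thus $L$ contains all unit vectors indexed outside $R$.

For $i\in R$, the left-hand side of (2) at $\chi^{U_i}$ is at least 1, so $U_i$ is tight by validity. Since $U_i\cap R=\{i\}$, it follows that $\chi^{\{i\}}\in L$. ■

## 4 Final Remarks

The separation routine of [6] for planar graphs looks for $p$-crosses whose vertices alternate between $S$ and $R$ around a face. By Theorem 2, on a biconnected planar graph all of these cuts define facets, whatever the value of $p\ge2$.

Neither $p\ge2$ nor biconnectivity can simply be omitted from Theorem 2. For $p=1$, inequality (1) is the sum of the bounds $x_{s_1}\le1$ and $-x_{r_1}\le0$. For biconnectivity, take the cycle $s_1r_1s_2r_2$ and attach a pendant vertex $v$ to $s_1$. The only double v-trees containing exactly one of $v$ and $s_1$ are $\{v\}$ and $V-v$, and neither is tight for the 2-cross. Its face therefore satisfies the additional equation $x_v=x_{s_1}$. Since $P(G)$ is full-dimensional for every connected graph [6, Theorem 1], this face is not a facet.

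## Appendix

**Proof of Lemma 1:** If $T=V$, every vertex is removable, because $G$ is biconnected. Otherwise, let $B$ be the set of vertices of $T$ with a neighbor in $V\setminus T$. Observe that:

$(\dagger)$ For any distinct $u,y\in T$, there is a path in $G[T-u]$ from $y$ to $B-u$.

To see this, follow a path from $y$ to $V\setminus T$ in the connected graph $G[V-u]$, and stop just before it first leaves $T$. Taking $u=t$ in $(\dagger)$ shows that $B-t\ne\emptyset$. Now let $u$ be a vertex of $B$ farthest from $t$ in $G[T]$, so $u\ne t$. A shortest path in $G[T]$ from $t$ to any vertex of $B-u$ avoids $u$, since otherwise that vertex would be farther from $t$ than $u$. Hence $B-u$ lies in the component of $t$ in $G[T-u]$, and by $(\dagger)$ so does all of $T-u$. The complement of $T-u$ is also connected, as it consists of the connected set $V\setminus T$ and a vertex adjacent to it. Therefore $u$ is removable. ■
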